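# Concomitant Group Testing with the Optimal Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In concomitant group testing, $m$ disjoint sets of size at most $s$ are hidden among $n$ items, and a test is positive exactly when it meets all of them. For fixed $m$, Bui and Scarlett recovered the sets deterministically with an order-optimal number of tests in $\Theta(\log n)$ stages. We show that $m+1$ stages suffice and that $m$ stages do not. In particular, the answer for two sets is three stages. For each $r\le m$, we also determine the exact exponent of $s$ in the number of tests needed with $r$ stages, for both deterministic and randomized algorithms. For $m\ge3$, randomized algorithms need exactly $1+\lceil\sqrt{m-2}\,\rceil$ stages to reach $O(s\log n)$ tests.

## I. Introduction

In standard group testing, one defective item makes a pool positive. Bui and Scarlett [1] introduced *concomitant group testing* (ConcGT), in which a positive pool needs an item from each of $m$ hidden sets. Their deterministic adaptive algorithm uses an order-optimal number of tests for fixed $m$, but its number of stages grows with the population. In this paper, we determine how many stages are needed.

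### A. Motivation

Tests in the same stage run in parallel, so the number of stages governs the duration of an experiment. For $m=1$, two stages already allow an order-optimal number of tests with zero error [2]. For $m=2$, the constant-stage order-optimal designs of [1] are randomized, and they need the set sizes to within constant factors. Designs with few stages for $m>2$ were left open there.

### B. Problem formulation

We say that $A$ *hits* $S$ if $A\cap S\neq\emptyset$, and *misses* $S$ otherwise.

**Problem 1** (ConcGT [1]). The population $[n]$ contains $m\ge2$ unknown, disjoint, nonempty *semi-defective sets* $S_1,\dots,S_m$, with known bounds $|S_i|\le s_i\le n$. A test $A\subseteq[n]$ is positive if and only if it hits every $S_i$. The task is to output the unordered family $\{S_1,\dots,S_m\}$.

In an $r$-stage algorithm, the tests of each stage may depend only on outcomes from earlier stages. Let $s=\max_i s_i$, and assume without loss of generality that $s\ge2$. An *instance* is any family of $m$ disjoint nonempty sets of size at most $s$. Put
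$$h(x)=x\ln(en/x).$$
This function increases on $[1,n]$, and $[n]$ has at most $e^{h(x)}$ subsets of size at most $x$. Except in Theorem 4, $m$ is fixed and implied constants depend only on $m$.

**Lower bound:** If $\sum_i s_i\le n/2$, then $\Omega(\sum_i h(s_i))=\Omega(h(s))$ tests are necessary, even with full adaptivity and randomization [1, Thm. 1]. An algorithm matching this bound is called *order-optimal*.

### C. Related work

**Results for ConcGT.** To our knowledge, the best previous bounds are those of [1]. Theorem 2 there gives two deterministic algorithms:

- for $m=2$, one with $O(h(s_1)+h(s_2))$ tests in $\log_2n$ stages;
- for general $m$, one with $O(m^2\log n+\sum_ih(s_i))$ tests in $O(m\log n)$ stages.

For $m=2$, that paper also gives a deterministic non-adaptive design with $O(s^3\log(n/s))$ tests. For $m=2$ and known sizes, it gives randomized designs with $O(s\log n)$ tests in two stages and $O(s\log(n/s))$ tests in three.

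**Stages in other models.** The two-stage algorithm of De Bonis, Gąsieniec and Vaccaro [2] builds a short list of candidates and then tests them individually. Damaschke [3] studied general monotone functions of $v$ relevant variables, for which the optimal number of queries is $\Theta(2^v+v\log n)$. Attaining it takes $\Theta(v)$ rounds deterministically, and $O(\log v)$ rounds with randomization.

### D. Connection to learning a hidden hypergraph

A test is negative exactly when its complement contains some $S_i$. ConcGT is therefore equivalent to learning a hypergraph with $m$ disjoint edges, called a hypermatching, from edge-detecting queries.

For unrestricted $m$, Balkanski, Hanguir and Wang [4] gave a randomized algorithm with $O(n\log^5n)$ queries in $O(\log^3n)$ rounds. They also proved that polynomially many queries require $\Omega(\log\log n)$ rounds. When $m$ and $s$ are both constant, D'yachkov et al. [5] obtained $(1+o(1))ms\log_2n$ queries with full adaptivity, and with two stages for almost all hypergraphs. These results do not give a worst-case bound of $O(h(s))$ tests in a bounded number of stages.

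### E. Contributions

Our main result improves [1, Thm. 2] to the best possible number of stages.

**Theorem 1** (Order-optimal deterministic design). *Fix $m\ge2$.*

*(i) For all $n,s_1,\dots,s_m$, there is a deterministic algorithm with $m+1$ stages and $O\big(\sum_is_i\log(en/s_i)\big)$ tests.*

*(ii) If $s_1=\dots=s_m=s\to\infty$ and $n\ge s^{6m}$, every deterministic $m$-stage algorithm needs at least $s^{1+1/(2^{m-1}-1)-o(1)}$ tests. Hence $m+1$ cannot be replaced by $m$ in (i).*

We next find the cost of using fewer stages. For $1\le r\le m$, a *profile* is a tuple of integers $(g_1,\dots,g_{r-1};g)$ with $g_t\ge1$, $g\ge0$ and $g_1+\dots+g_{r-1}+g=m-1$. For a profile, let
$$P=\prod_{t<r}\frac{g_t}{g_t+1},\qquad R=\sum_{t<r}\frac1{g_t}.$$
Taking maxima over all profiles, with $1/0=\infty$, define
$$c(m,r)=\max\,\min\Big\{\frac1{1-P},\ \frac{g+2}{1+g(1-P)}\Big\},\qquad \rho(m,r)=\max\frac{g+1}{1+gR}.$$
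Note that $c(m,r)>1$ and $\rho(m,r)\ge1$.

**Theorem 2** (Deterministic designs with fewer stages). *Fix $1\le r\le m$ and let $c=c(m,r)$.*

*(i) There is a deterministic $r$-stage algorithm with $O(s^c\log n)$ tests.*

*(ii) If all $s_i=s$, $s$ is sufficiently large and $n\ge s^{3rc}$, every deterministic $r$-stage algorithm needs more than $(s/\ln^{2r+1}s)^c$ tests.*

For $r=m$, the only profile is $(1,\dots,1;0)$, so $c(m,m)=1+1/(2^{m-1}-1)\le2$. Thus Theorem 2(ii) implies Theorem 1(ii). Theorems 1 and 2 are proved in Section II, and the next theorem in Section III.

**Theorem 3** (Randomized designs). *Fix $1\le r\le m$ and let $\rho=\rho(m,r)$.*

*(i) There is a randomized $r$-stage algorithm with $O(s^\rho\log n)$ tests that succeeds on every instance with probability at least $0.99$.*

*(ii) If all $s_i=s$, $s$ is sufficiently large and $n\ge s^3$, every $r$-stage algorithm with this success probability needs more than $(s/\ln^{2r+1}s)^\rho$ tests.*

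We have $\rho>1$ exactly when some profile has $g\ge1$ and $R<1$. This always happens for $r=1$. For $r\ge2$, the inequality $R\sum_t g_t\ge(r-1)^2$ shows that it requires $m-2>(r-1)^2$. That condition is also sufficient: take $g=1$ and all $g_t\ge r-1$. Hence, for $m\ge3$, the least number of stages that guarantees $O(s\log n)$ randomized tests is $1+\lceil\sqrt{m-2}\,\rceil$.

The constant in Theorem 1(i) is $m^{O(m)}$. To cover growing $m$, the Appendix uses standard techniques to remove the $m^2\log n$ term from [1, Thm. 2].

**Theorem 4** (Growing $m$). *Let $H=\sum_ih(s_i)$ and $b=2+\lfloor H/(m\ln n)\rfloor$. There is a deterministic algorithm with at most $m\lceil\log_bn\rceil+\lceil\log_2m\rceil+2$ stages and $O(H)$ tests, where the implied constant is absolute.*

### F. Comparisons

**Table I.** Stages used to reach $O(h(s))$ tests deterministically, or $O(s\log n)$ tests with randomization.

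| Design | Bui and Scarlett [1] | This paper (optimal) |
|---|---|---|
| Deterministic, $m=2$ | $\log_2n$ | $3$ |
| Deterministic, fixed $m$ | $O(m\log n)$ | $m+1$ |
| Randomized, $m=2$ | $2$, sizes known | $2$, sizes unknown |
| Randomized, fixed $m\ge3$ | $O(m\log n)$ | $1+\lceil\sqrt{m-2}\,\rceil$ |

**Table II.** The exponent of $s$ for deterministic algorithms, with the randomized exponent in parentheses.

| | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| $m=2$ | 3 (2) | 2 (1) | 1 (1) | 1 (1) | 1 (1) |
| $m=3$ | 4 (3) | 2 (1) | 4/3 (1) | 1 (1) | 1 (1) |
| $m=4$ | 5 (4) | 9/4 (4/3) | 3/2 (1) | 8/7 (1) | 1 (1) |
| $m=5$ | 6 (5) | 12/5 (3/2) | 9/5 (1) | 6/5 (1) | 16/15 (1) |

For $m=2$, Theorem 1 matches the tests and stages of [1, Thm. 4(iii)] without randomness, error or known sizes. The deterministic column $r=1$ is the familiar exponent of cover-free families (see [5]), and is included for completeness.

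The bounds in Theorems 2 and 3 agree up to polylogarithmic factors when $n$ is a sufficiently large fixed power of $s$. Our results concern tests and stages only. The designs are obtained by the probabilistic method and decoded by exhaustive search, whereas the randomized designs of [1] have fast decoders.

### G. Overview of techniques

The adaptive algorithm of [1] spends almost all of its stages locating one item from each set. We ask only for a distribution that lands in a given set with constant probability. Each stage forces *every* instance consistent with the outcomes to provide such a distribution for one more set. For a set of size $k$ this costs only $O(h(k))$ tests, because monotonicity lets us truncate all larger sets in the union bound.

For the deterministic lower bound, an adversary maintains a probability measure from which the remaining sets will be drawn. After each stage, it moves mass onto the few small tests that it has declared positive.

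Several ingredients come from earlier work. Our *frames* extend to $m$ sets the reduction to standard group testing in [1]; a similar partition appears in [5]. The final list-and-check step follows [2]. Combining random designs at geometrically spaced densities is standard; see, e.g., [6]. Processing sets in order of size, and using small sets to mask large ones in a lower bound, both appear in [4]. Such layered lower bounds go back to Karp, Upfal and Wigderson [7].

## II. Deterministic Designs

**Notation:** In the analysis of our designs, we label the true sets so that their sizes satisfy $k_1\le\dots\le k_m$. For $0\le j<l\le m$, let
$$\lambda_{j,l}=\prod_{i=j+1}^{l-1}\frac{k_l}{k_i},\qquad\text{so that }\lambda_{l-1,l}=1.$$
The *scales* are those numbers among $s,s/2,s/4,\dots$ that are at least 1. Let $K_l$ be the scale with $K_l/2<k_l\le K_l$. Summing over all scales gives
$$\sum_Kh(K)\le\sum_{a\ge0}s2^{-a}\big(\ln(en/s)+a\ln2\big)\le4h(s).\tag{1}$$

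An instance $\mathcal G$ *captures* a set $S$ if some $G\in\mathcal G$ satisfies $|G\cap S|\ge|G|/2$. Our algorithms maintain an instance $\mathcal G$, called the *guess*.

### A. Subroutines

A *$K$-sample* contains each item independently with probability $1/(2mK)$. Suppose that $V_1,\dots,V_a,Z$ are disjoint, $|V_i|\le K$ and $|Z|\le mK$. Then
$$\Pr[\text{a $K$-sample hits every }V_i\text{ and misses }Z]\ge\frac12\prod_{i=1}^a\frac{|V_i|}{4mK}.\tag{2}$$

A *probe* is a singleton, obtained by choosing a uniform member of $\mathcal G$ and then a uniform item of that member. A *$K$-trial* consists of independent sets $X_1,\dots,X_m$, each of which is a probe or a $K$-sample with equal probability. Write $X=\bigcup_iX_i$ and $X_{-i}=\bigcup_{i'\ne i}X_{i'}$.

We turn random trials into fixed tests by the usual union bound.

**Lemma 1.** *If each of $J$ events has probability at least $\pi>0$, there are $\lfloor\pi^{-1}\ln J\rfloor+1$ sample points such that every event contains one of them.*

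*Proof.* With this number $t$ of independent points, the failure probability is at most $Je^{-\pi t}<1$. ∎

**Lemma 2.** *Suppose that $\mathcal G$ captures $S_1,\dots,S_j$, and let $l>j$. Put $V_i=S_i$ for $i\le l$, and let $V_i\subseteq S_i$ have size $k_l$ for $i>l$. With probability at least $\gamma/\lambda_{j,l}$, where $\gamma=(32m)^{-m}$, each set $X_i$ of a $K_l$-trial hits $V_i$ and no other $V_{i'}$.*

*Proof.* For $i\le j$, the set $X_i$ is a probe inside $S_i$ with probability at least $1/(4m)$. For $i>j$, inequality (2) shows that it is a sample with the required property with probability at least $|V_i|/(16mK_l)\ge|V_i|/(32mk_l)$. Multiply these bounds. ∎

The next lemma is the main step. Its cost involves $h(K)$ rather than $h(s)$.

**Lemma 3** (Capturing a set). *For every guess $\mathcal G$, scale $K$ and $\lambda\ge1$, there is a family of $O(\lambda h(K))$ tests with the following property. Suppose that $\mathcal G$ captures $S_1,\dots,S_j$, and that $l>j$ satisfies $K_l=K$ and $\lambda_{j,l}\le\lambda$. Then every instance consistent with the outcomes captures $S_l$.*

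*Proof.* Fix a true instance $\mathcal S$ and indices $j,l$ as in the statement, and choose $V_1,\dots,V_m$ as in Lemma 2. Let $\mathcal S'=\{S'_1,\dots,S'_m\}$ be an instance that does not capture $S_l$.

Let $I=\{a:|S'_a|\le k_l/2\}$, and put $V'_a=S'_a$ for $a\in I$. For $a\notin I$, we have
$$|S'_a\setminus S_l|>|S'_a|/2>k_l/4,$$
so we can choose $V'_a\subseteq S'_a\setminus S_l$ of size $\lceil k_l/4\rceil$. For a $K$-trial, let $F$ be the event that one of the following holds:

- (a) $X$ hits every $V_i$ and misses $V'_a$ for some $a\in I$;
- (b) $X$ hits every $V'_a$ and misses $V_l$.

In case (a), the test $X$ is positive for $\mathcal S$ and negative for $\mathcal S'$. In case (b), the reverse holds.

By Lemma 2, with probability at least $\gamma/\lambda$, the set $X_{-l}$ misses $V_l=S_l$ and hits all other $V_i$. Condition on any such value of $X_{-l}$, and recall that $X_l$ is independent of it.

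- Suppose that $X_{-l}$ misses $S'_a$ for some $a\in I$. Then (a) holds if $X_l$ hits $S_l\setminus S'_a$ and misses $S'_a$. Since $|S_l\setminus S'_a|\ge k_l/2>K/4$, this has probability at least $1/(64m)$ by (2).
- Otherwise, (b) holds if $X_l$ misses $S_l$ and hits $V'_a$ for every $a\notin I$. These $V'_a$ have size greater than $K/8$, so this has probability at least $\gamma/4$ by (2).

Hence $\Pr[F]=\Omega(1/\lambda)$.

The event $F$ is determined by $l$, $I$ and the $2m$ sets $V_i,V'_a$, each of size at most $K$. So at most $m2^me^{2mh(K)}$ different events arise over all choices of $\mathcal S,\mathcal S',j,l$. Lemma 1 gives the required tests. ∎

Call $(X_1,\dots,X_m)$ a *frame* for an instance if, for some permutation $\sigma$, each $X_i$ hits $S_{\sigma(i)}$ and no other semi-defective set.

**Lemma 4.** *A tuple is a frame if and only if $X$ is positive and every $X_{-i}$ is negative. For a frame, $X_{-i}\cup Q$ is positive if and only if $Q$ hits $S_{\sigma(i)}$.*

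*Proof.* Suppose that $X$ is positive and that each $X_{-i}$ misses a set $S_{\sigma(i)}$. Then $X_i$ is the only member of the tuple that hits $S_{\sigma(i)}$. So $\sigma$ is injective, hence a permutation, and the tuple is a frame. The other claims follow from the definition. ∎

A *$K$-experiment* consists of a $K$-trial, an independent $K$-sample $Q$, and the $2m+1$ tests $X$, $X_{-i}$ and $X_{-i}\cup Q$ for $i\in[m]$. It *clears* the items of $Q$ if the trial is a frame and every $X_{-i}\cup Q$ is negative. By Lemma 4, cleared items lie in no semi-defective set.

We say that a stage *succeeds* if it finds a frame and leaves fewer than $(m+1)s$ items uncleared. The algorithm can observe this. After a successful stage, one *checking stage* recovers the instance: test $X_{-i}\cup\{y\}$ for this frame, every $i$ and every uncleared $y$. This takes $O(s)$ tests.

**Lemma 5** (Finishing). *For every guess $\mathcal G$, scale $K$ and $\lambda\ge1$, there are two families of experiments with the following properties. Whenever $K_m=K$ and $\mathcal G$ captures $S_1,\dots,S_j$ for some $j<m$ with $\lambda_{j,m}\le\lambda$:*

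*(i) the first family, of size $O(\lambda h(K))$, makes the stage succeed;*

*(ii) the second family, of size $O(\lambda Kh(s))$, leaves only one consistent instance.*

*Proof.* By Lemma 2 with $l=m$, a $K$-trial is a frame with $\sigma$ the identity with probability at least $\gamma/\lambda$.

(i) For each instance satisfying the hypotheses, take the event that the trial is a frame. For each set $Z$ of $k_m$ items outside $\bigcup_iS_i$, also take the event that the trial is a frame, $Q$ misses $\bigcup_iS_i$, and $Q$ hits $Z$. By (2), all these events have probability $\Omega(1/\lambda)$. There are at most $2e^{(m+1)h(K)}$ of them. The family given by Lemma 1 finds a frame and clears an item of every $Z$. So fewer than $(m+1)k_m$ items remain.

(ii) Let $\mathcal S'\ne\mathcal S$, and condition on a frame for $\mathcal S$ as above. If it is not a frame for $\mathcal S'$, the outcomes differ by Lemma 4. Otherwise, label $\mathcal S'$ so that $X_i$ hits $S'_i$ for all $i$, and choose $i$ with $S'_i\ne S_i$. The outcomes differ if $Q$ hits exactly one of these two sets.

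If $S'_i\not\subseteq S_i$, it suffices that $Q$ contains a fixed item of $S'_i\setminus S_i$ and misses $S_i$. If $S'_i\subsetneq S_i$, exchange their roles. In both cases the set to be missed has size at most $K$, so the probability is at least $1/(8mK)$. Apply Lemma 1 to the at most $e^{2mh(s)}$ pairs of instances. ∎

### B. Design with $m+1$ stages

Here we prove Theorem 1(i).

*1) Encoding and decoding procedure:* Before each stage, let $\mathcal G$ be the lexicographically first instance consistent with all outcomes so far.

**Algorithm 1.**

1. In each of stages $1,\dots,m-1$, run the tests of Lemma 3 for every scale, with $\lambda=1$.
2. In stage $m$, run the experiments of Lemma 5(i) for every scale, with $\lambda=1$.
3. In stage $m+1$, run the checking stage.

*2) Correctness:* We claim that after stage $t\le m-1$, every consistent instance captures $S_1,\dots,S_t$. This is vacuous for $t=0$. If it holds after stage $t-1$, then Lemma 3 applies in stage $t$ with $j=t-1$ and $l=t$, because $\lambda_{t-1,t}=1$. The collection of consistent instances only shrinks, so the claim follows.

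In stage $m$, Lemma 5(i) therefore applies with $j=m-1$. That stage succeeds, and the checking stage recovers the instance.

*3) Complexity:* By (1), every stage uses $O(h(s))$ tests. ∎

### C. Design with $r\le m$ stages

Here we prove Theorem 2(i). We first divide a budget among the scales. Fix a set $\Gamma$ of $O(1)$ numbers, each at least 1. For $u\in\{0,1\}$ and $B\ge1$, define
$$\Lambda_{u,B}(K)=\max\Big(\{1\}\cup\big\{(K/\kappa)^a:\ \kappa\in\Gamma,\ a\in[m-1],\ K^u(K/\kappa)^a\le2^mB\big\}\Big).$$
Summing one geometric series for each pair $(\kappa,a)$ gives
$$\sum_KK^u\Lambda_{u,B}(K)=O(B+s).\tag{3}$$
Moreover, let $j<l$ and let $\kappa\in\Gamma$ satisfy $\kappa\le k_{j+1}$. Since $k_l\le K_l<2k_l$,
$$k_l^u(k_l/\kappa)^{l-j-1}\le B\quad\Longrightarrow\quad\lambda_{j,l}\le\Lambda_{u,B}(K_l).\tag{4}$$

*1) Encoding and decoding procedure:* Put $M=s^c$. For positive integers $g_1,\dots,g_t$, write $P_t=\prod_{i\le t}g_i/(g_i+1)$, with $P_0=1$. Let $\Gamma$ consist of the numbers $M^{1-P_t}$ over all such sequences with sum at most $m-1$, including the empty sequence. Choose guesses as in Algorithm 1.

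**Algorithm 2.**

1. In each of stages $1,\dots,r-1$, run the families of Lemmas 3 and 5(i) for every scale $K$, with $\lambda=\Lambda_{1,M}(K)$. As soon as a stage succeeds, run the checking stage and stop.
2. If none succeeds, use stage $r$ to run the family of Lemma 5(ii) for every scale $K$, with $\lambda=\Lambda_{1,M/s}(K)$. Output a consistent instance.

*2) Correctness:* Suppose that none of the first $t\le r-1$ stages succeeds. We claim that there are positive integers $g_1,\dots,g_t$, with sum $j\le m-1$, such that:

- every consistent instance captures $S_1,\dots,S_j$;
- $k_{j+1}\ge\kappa:=M^{1-P_t}$, with strict inequality if $t\ge1$.

This holds for $t=0$. Assume it for some $t<r-1$, and suppose that stage $t+1$ does not succeed. Call $l>j$ *reachable* if $k_l(k_l/\kappa)^{l-j-1}\le M$. The index $j+1$ is reachable because $s\le M$. The index $m$ is not, since otherwise the stage would succeed by (4) and Lemma 5(i).

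Let $j+a+1$ be the first unreachable index, so that $a\ge1$. By (4) and Lemma 3, every instance that is still consistent captures $S_1,\dots,S_{j+a}$. Also,
$$k_{j+a+1}>(M\kappa^a)^{1/(a+1)}=M^{1-P_t\,a/(a+1)}.$$
Taking $g_{t+1}=a$ proves the claim.

Now suppose that Step 2 is reached. Apply the claim with $t=r-1$, and put $g=m-1-j$ to obtain a profile. If $r\ge2$, then $s\ge k_{j+1}>s^{c(1-P)}$, so $c<1/(1-P)$. The last inequality also holds for $r=1$. The definition of $c$ therefore forces $c\ge(g+2)/(1+g(1-P))$, which is equivalent to
$$s(s/\kappa)^g\le M/s.\tag{5}$$
By (4) and Lemma 5(ii), the output is correct.

*3) Complexity:* By (3), Step 1 uses $O(M\log n)$ tests. If Step 2 is reached, then $M/s\ge s$ by (5) and $\kappa\le s$. Its cost is then $O((M/s)h(s))=O(M\log n)$. ∎

### D. Lower bound

Here we prove Theorem 2(ii). Asymptotic statements refer to $s\to\infty$. Fix a profile attaining $c$, so that
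$$c(1-P)\le1,\qquad c\,(1+g(1-P))\le g+2.\tag{6}$$
Set
$$\ell=\ln^{2r+1}s,\qquad T=\lfloor(s/\ell)^c\rfloor,\qquad L=2\ln T,\qquad w_t=L^{2(t-1)}T^{1-P_{t-1}}\quad(1\le t\le r).$$
Since $c>1$, we have $T\ge s$ for large $s$. The identity $P_{t-1}-P_t=P_t/g_t$ and (6) give
$$w_{t+1}/w_t=L^2T^{P_t/g_t},\qquad L^2w_r\le L^{2r}s/\ell=o(s).\tag{7}$$

Consider a deterministic $r$-stage algorithm with at most $T$ tests. By truncating it, we may assume that it respects this limit for every sequence of answers. We construct two instances that it cannot distinguish.

*1) The adversary's state:* Before stage $t$, the adversary has fixed $g_1+\dots+g_{t-1}$ disjoint nonempty sets of size at most $s$. It also holds a probability measure $\mu$ on the remaining items, with three properties:

- (I1) Every test $A$ answered positive hits all fixed sets and has $\mu(A)\ge1/w_t$.
- (I2) Every test $A$ answered negative misses a fixed set or has $\mu(A)=0$.
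- (I3) Every item has mass at most $T^{-3(r-t+1)}$.

Initially $\mu$ is uniform, and (I3) holds because $n\ge T^{3r}$.

We will use two facts about independent draws from $\mu$. First, up to $ms$ draws are distinct with probability $1-o(1)$, and their total mass is at most $mT^{-2}$; both statements follow from (I3). Second, a set of at least $Lw$ draws misses a given test of mass at least $1/w$ with probability at most $e^{-L}=T^{-2}$.

*2) Stages $t<r$:* Write $w=w_t$ and $w'=w_{t+1}$. Call a test of the current stage *light* if $\mu(A)<4/w'$.

Form $g_t$ new sets, each from $\lceil Lw\rceil$ independent draws from $\mu$. By (7), the expected number of light tests that hit all new sets is at most
$$T(8Lw/w')^{g_t}=(8/L)^{g_t}T^{1-P_t}=o(w').$$
By Markov's inequality and the two facts above, we can fix the new sets so that:

- they are disjoint;
- each of them hits every earlier positive test;
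- at most $w'/2$ light tests hit all of them.

Let $U$ be the support of $\mu$ with the new sets removed. While some current test satisfies $0<\mu(A\cap U)<T^{-3}$, replace $U$ by $U\setminus A$. Each test causes at most one such removal, so in the end
$$1-\mu(U)\le(m+1)T^{-2}\le1/w'.\tag{8}$$

The adversary answers a current test $A$ positive exactly when it hits all fixed sets, including the new ones, and $\mu(A\cap U)>0$. Let $\mathcal B$ be the collection of light positive tests, so that $|\mathcal B|\le w'/2$. The new measure is
$$\mu'=\Big(1-\frac{|\mathcal B|}{w'}\Big)\mu(\,\cdot\mid U)+\frac1{w'}\sum_{A\in\mathcal B}\mu(\,\cdot\mid A\cap U).$$

Each $A\in\mathcal B$ has $\mu'(A)\ge1/w'$. Every other positive test, earlier or current, has $\mu(A)\ge4/w'$, and hence $\mu'(A)\ge3/(2w')$ by (8). This proves (I1). Property (I2) holds because $\mu'$ is supported on $U$. Each conditioning event has mass at least $T^{-3}$, so the mass of an item grows by a factor of at most $T^3$. This proves (I3).

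*3) The last stage:* Now call a current test *light* if $\mu(A)<3L/s$. Draw the following independently from $\mu$:

- $g$ new sets, each from $\lceil Lw_r\rceil$ draws;
- a set $S^\circ$ from $\lfloor s/2\rfloor$ draws;
- one item $y$.

Call a light test *exposed* if it contains $y$ and hits all $g$ new sets. By (6), the expected number of exposed tests is at most
$$T\cdot\frac{3L}{s}\Big(\frac{6L^2w_r}{s}\Big)^g=O\Big(\frac{L^{1+2rg}\,T^{1+g(1-P)}}{s^{g+1}}\Big)=O\Big(\frac{sL^{1+2rg}}{\ell^{g+2}}\Big)=o(s).$$
The probability that $y$ lies in a current test of mass less than $T^{-3/2}$ is at most $T^{-1/2}$. We can therefore fix the draws so that:

- they are all distinct;
- the $g$ new sets and $S^\circ$ each hit every earlier positive test;
- $S^\circ$ hits every current test that is not light;
- there are at most $s/2-1$ exposed tests, each of mass at least $T^{-3/2}$.

The drawn items have total mass at most $mT^{-2}<T^{-3/2}$. So each exposed test contains an undrawn item in the support of $\mu$. Add one such item per exposed test to $S^\circ$, and call the result $S^*$. Then $|S^*|\le s-1$ and $y\notin S^*$.

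Complete the other $m-1$ sets to an instance in two ways: with $S^*$, and with $S^*\cup\{y\}$. By (I1), (I2) and our choices, both instances agree with all earlier answers. A last-stage test that distinguishes them must contain $y$, hit the $g$ new sets and miss $S^*$. Since it misses $S^\circ$, it is light and therefore exposed. But $S^*$ hits every exposed test. Hence the algorithm fails on one of the two instances. ∎

## III. Randomized Designs

In this section, we prove Theorem 3. Randomization helps because a random positive pool usually contains only a few items from each small set. Lemma 3 can then be applied inside the pool at a cost of $O(\log n)$ tests.

### A. Design with $r$ stages

*1) Encoding and decoding procedure:* Put $M=s^\rho$. For positive integers $g_1,\dots,g_t$, write $R_t=\sum_{i\le t}1/g_i$. Let $\Gamma$ now consist of the numbers $M^{R_t}$ over all such sequences with sum at most $m-1$, including the empty sequence. Let $D$ be a large constant depending on $m$.

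Apply Lemma 3 with an arbitrary guess and $\lambda=D^m$ to all scales below $2D$. This gives a fixed family $\mathcal F$ of $O(\log n)$ tests. By the case $j=0$ of that lemma, every instance consistent with the outcomes of $\mathcal F$ captures all true sets of size at most $D$.

**Algorithm 3.** Start with any guess. Declare failure if a required choice is impossible.

1. In each of stages $1,\dots,r-1$:
   - For each scale $K$, draw $\lceil D\Lambda_{0,M}(K)\rceil$ independent $K$-trials. For each trial, test $X$ and all sets $A\cap X$ with $A\in\mathcal F$.
   - Let $K^*$ be the largest scale with a positive $X$, and let $Y$ be the first positive $X$ at that scale.
   - Take as the new guess an instance whose outcome on each $A\in\mathcal F$ equals the observed outcome of $A\cap Y$.
2. In stage $r$:
   - For each scale $K$, draw $\lceil D\Lambda_{1,M}(K)\rceil$ independent $K$-trials. For each trial, test $X$, all $X_{-i}$, and all $X_{-i}\cup Q$ for $\lceil DK\ln n\rceil$ independent $K$-samples $Q$.
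   - Select the first frame at the largest scale that has one. For each $i$, output the set of items lying in no $Q$ for which $X_{-i}\cup Q$ is negative.

*2) Correctness:* Consider a stage of Step 1. For a $K$-trial and a set with $k_i\le K$, we have
$$\mathbb E\big[\,|X\cap S_i|\ \big|\ X\text{ is positive}\big]\le m+2.\tag{9}$$
To see this, condition on which members of the trial are probes, and on their values. The union of the remaining members contains items independently, each with probability $q\le1/(2K)$. Positivity conditions its intersection with $S_i$ either on nothing or on being nonempty. Exposing the first included item bounds the conditional mean by $1+qk_i\le2$. The probes add at most $m$ items.

Given which sets $X$ are positive, $Y$ is distributed as the union of a $K^*$-trial conditioned on being positive. By (9), except with probability $m(m+2)/D$, we have $|Y\cap S_i|\le D$ whenever $k_i\le K^*$. The tests $A\cap Y$ simulate $\mathcal F$ on the instance $\{S_1\cap Y,\dots,S_m\cap Y\}$. So the new guess captures $S_i\cap Y$, and hence $S_i$, whenever $k_i\le K^*$.

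Suppose that the old guess captures $S_1,\dots,S_j$ and that $\lambda_{j,l}\le\Lambda_{0,M}(K_l)$. By Lemma 2, $K^*\ge K_l$ except with probability $e^{-\gamma D}$. Thus the new guess captures $S_1,\dots,S_l$, except with probability
$$\delta=e^{-\gamma D}+m(m+2)/D.$$

We claim that after stage $t\le r-1$, except with probability $t\delta$, one of the following holds:

- the guess captures all $m$ sets;
- there are positive integers $g_1,\dots,g_t$, with sum $j\le m-1$, such that the guess captures $S_1,\dots,S_j$ and $k_{j+1}\ge\kappa:=M^{R_t}$.

The second alternative holds for $t=0$. The first is preserved because $\lambda_{m-1,m}=1$. In the second, call $l>j$ reachable if $(k_l/\kappa)^{l-j-1}\le M$. If $m$ is reachable, then (4) gives the first alternative after the next stage. Otherwise, let $j+a+1$ be the first unreachable index, so that $a\ge1$. By (4), the next guess captures $S_1,\dots,S_{j+a}$. Since $k_{j+a+1}>\kappa M^{1/a}$, we may take $g_{t+1}=a$. This proves the claim.

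Now consider stage $r$. Under the first alternative, take $j=m-1$. Under the second, put $g=m-1-j$; the definition of $\rho$ gives
$$k_m(k_m/\kappa)^g\le s^{g+1-\rho gR}\le M.$$
In both cases $\lambda_{j,m}\le\Lambda_{1,M}(K_m)$. By Lemma 2, except with probability $e^{-\gamma D}$, the selected frame has a scale $K\ge K_m$.

The selection is independent of the samples $Q$. By Lemma 4, no item of $S_{\sigma(i)}$ is excluded from the $i$th output set. By (2), each $Q$ excludes any given other item with probability at least $1/(8mK)$. The total error probability is therefore at most $r\delta+mn^{1-D/(8m)}$, which is below $0.01$ for large $D$.

*3) Complexity:* By (3), each stage uses $O(M\log n)$ tests. This proves Theorem 3(i). ∎

### B. Lower bound

If $\rho=1$, Theorem 3(ii) follows from the counting bound in Section I-B. Otherwise, fix a profile attaining $\rho$. It has $g\ge1$ and $R<1$, and hence $\rho R<1$. With $\ell=\ln^{2r+1}s$, set
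$$T=\lfloor(s/\ell)^\rho\rfloor,\quad L=2\ln T,\quad w_1=1,\quad w_{t+1}=L^2T^{1/g_t}w_t\ \ (t<r),\quad w_{r+1}=s/L.$$
For large $s$, the sequence $w_t$ is increasing, since $w_r=L^{2r-2}T^R$ and $\rho R<1$.

Put $g_r=g$. For $t\le r$, let *layer $t$* consist of $g_t$ sets, each formed from $\lceil Lw_t\rceil$ independent uniform draws from $[n]$. Layer $r+1$ is a single set $S_m$, formed from $s$ draws. As $n\ge s^3$, these sets form an instance with probability $1-o(1)$. By averaging over an algorithm's coins, it suffices to show that every deterministic algorithm with at most $T$ tests succeeds with probability $o(1)$.

Call a test $A$ of stage $t$ *heavy* if $|A|/n\ge1/w_{t+1}$, and *light* otherwise. Consider a simulated run in which a test of stage $t<r$ is answered positive exactly when it is heavy and hits all sets in layers $1,\dots,t$. In this run, the tests of stage $t$ are independent of layers $t,\dots,r+1$.

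A heavy test misses some set of a later layer with probability at most $mT^{-2}$. For $t<r$, a light test hits all sets of layer $t$ with probability at most
$$(2Lw_t/w_{t+1})^{g_t}=(2/L)^{g_t}/T.$$
So with probability $1-o(1)$, all simulated answers are correct and all heavy tests of stage $r$ hit $S_m$.

The expected number of light tests of stage $r$ that hit all sets of layer $r$ is at most
$$T(2L^2w_r/s)^g=O\big(L^{2rg}T^{1+gR}/s^g\big)=O\big(sL^{2rg}/\ell^{g+1}\big)=o(s).$$
With probability $1-o(1)$, the first $r$ layers therefore determine all but at most $s$ of the real outcomes. The output then belongs to a list of at most $2^s$ instances that depends only on those layers.

The set $S_m$ is independent of this list, and equals any given set with probability at most $(s/n)^s$. The success probability is thus at most $o(1)+m(2s/n)^s=o(1)$. ∎

## IV. Conclusion

For fixed $m$, order-optimal deterministic ConcGT takes exactly $m+1$ stages, which extends the two-stage theorem for standard group testing. Each smaller number of stages costs an explicit power of $s$, and randomization lowers the number of stages to about $\sqrt m$.

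Three questions remain open here: whether $m+1$ stages suffice with a constant independent of $m$; whether the designs can be made explicit and efficiently decodable; and what the trade-off is when $n$ is only a small power of $s$, or is exponentially large in $s$.

## Appendix: Proof of Theorem 4

All constants in this appendix are absolute. Note that $H\ge mh(1)>m\ln n$.

*Finding one item from each set.* We use a $b$-ary form of the usual search for one edge of a hypergraph (cf. [8]). Start with $D_0=\emptyset$. While $|D_0|<m$, find the least $x$ for which $D_0\cup[x]$ is positive, and add $x$ to $D_0$. This item lies in a set that $D_0$ previously missed. Each search takes $\lceil\log_bn\rceil$ stages of at most $b-1$ tests. Since $b-1\le2H/(m\ln n)$, the $m$ searches use $O(H)$ tests.

*Recovering the sets.* As in [1], adding $D_0\setminus\{x\}$ to every pool gives standard group testing for the set $S$ containing $x$. We do not know which bound $s_i$ belongs to $S$, so we use doubling.

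For each $v\in[n]$, there are $O(h(v))$ pools such that, whenever $|S|\le v$, fewer than $2v$ items lie outside all negative pools (cf. [2]). Indeed, a random pool of density $1/(2v)$ misses $S$ and hits a given disjoint $v$-set with probability at least $1/8$. Lemma 1 applies to these at most $e^{2h(v)}$ events.

In round $t=0,1,\dots$, use these pools for the largest $v\in[n]$ with $h(v)\le2^tH/m$. The surviving items always include $S$. As soon as fewer than $2v$ survive, test them individually in one further stage.

This happens no later than the first round with $2^tH/m\ge h(|S|)$, and that round has $t\le\lceil\log_2m\rceil$. The cost for $S$ is $O(H/m+h(|S|))$. Running all $m$ recoveries in parallel gives $O(H)$ tests in at most $\lceil\log_2m\rceil+2$ further stages. ∎
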